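# Exact convexification of the lower level in semi-infinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract** The semismooth Newton approach to semi-infinite programming relies on convex lower level problems. We ask whether convexity can be achieved by describing the same feasible set, in the same decision variables, by finitely many other standard or generalized semi-infinite constraints. These must satisfy the usual constraint qualifications and must not create spurious Karush-Kuhn-Tucker points. For smooth standard problems with a compact regular index set, and new data of class $C^{2,1}$, the answer depends on the number $n$ of decision variables. For $n\le3$ such a description generically exists on every bounded open set. It can be chosen so that the semismooth Newton method converges locally q-quadratically for almost every linear perturbation of the objective. For $n\ge4$ there is a nonempty open set of problems without any such description. For generic problems on an interval we give a necessary and sufficient local criterion. The semidefinite and copositive cones of order at least three have no such description even with $C^2$ data, although linear lower level problems suffice if spurious points are tolerated.

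**Keywords** Semi-infinite optimization · Convex lower level problem · Hidden convexity · Semismooth Newton method · Genericity

**AMS subject classifications** 90C34 · 90C31 · 90C46 · 49M15

## 1 Introduction

We consider standard semi-infinite problems

$$SIP:\quad \text{minimize}\quad f(x)\quad\text{subject to}\quad x\in M$$

with

$$M=\{x\in\mathbb R^n\mid g(x,y)\le0\ \text{for all } y\in Y\},\qquad Y=\{y\in\mathbb R^m\mid v_j(y)\le0,\ j\in Q\}.$$

Here $m\ge1$, $Q$ is finite, and $g$ and the $v_j$ are smooth, that is, of class $C^\infty$. The set $Y$ is nonempty and compact, and it satisfies the linear independence constraint qualification (LICQ) everywhere. The objective is of class $C^{2,1}$, meaning that its second derivatives are locally Lipschitz. For background see [12,21].

Qi, Wu and Zhou [18] apply a semismooth Newton method to the combined upper and lower level Karush-Kuhn-Tucker (KKT) conditions of *SIP*. Stein and Tezel [23] pointed out that solutions of this system may be infeasible, since a lower level KKT point need not be a global maximizer. They therefore assume convex lower level problems, and in [23,24] they prove convergence results which also cover $x$-dependent index sets. They note that standard problems seldom satisfy this assumption.

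Lower level convexity, however, is a property of the constraints and not of the set $M$. For example, the condition $y^4+x_3y^2+x_2y+x_1\ge0$ for all $y\in[-1,1]$ has a nonconvex lower level problem. It is equivalent to

$$w_2^2+x_3w_2+x_2w_1+x_1\ge0\quad\text{for all } w \text{ with } w_1^2\le w_2\le1, \tag{1}$$

because the left-hand side is affine in $w_1$, and the lower level problem of (1) is convex. This suggests the following question: *can the infeasible solutions always be removed by describing $M$ differently, without creating other spurious solutions?*

Earlier work gives approximations and special cases. The adaptive convexification methods [6,22] use inner approximations of $M$ with convex lower level problems. So does the method of Houska and Diehl [14], which is exact for some special structures. Reformulations like (1) are instances of hidden convexity [2]. Local reduction [12] is exact, but only near points where all active indices are nondegenerate. The closest impossibility results appear to be those of Fawzi [5], Averkov [1] and Saunderson [19]. They concern linear lifts over products of prescribed cones, and do not cover arbitrary nonlinear constraints with moving index sets. We know of no earlier treatment of the general question.

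Our aim is to show that, for generic problems and new data of class $C^{2,1}$, the answer on bounded sets is positive exactly for $n\le3$. This smoothness class is the usual one for q-quadratic convergence. Our negative results allow any finite number of constraints, index sets of any finite dimension, and index sets which depend on $x$.

Section 2 makes the question precise. Section 3 derives two necessary conditions which involve only the set $M$. Section 4 proves the dimension threshold and the criterion for an interval. Section 5 treats matrix cones and design centering, and Sect. 6 lists what remains open. The genericity arguments are collected in an appendix.

## 2 Preliminaries on convex descriptions

For a closed set $M$ and $x\in M$, let $N(x)$ be the polar of the contingent cone of $M$ at $x$. We call $x$ *stationary* if $-\nabla f(x)\in N(x)$. A vector $d$ is a *feasible direction* at $x$ if $x+td\in M$ for all small $t>0$.

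For *SIP*, an index $y$ is *active* at $x\in M$ if $g(x,y)=0$. The Extended Mangasarian-Fromovitz Constraint Qualification (EMFCQ) asks for a vector $\hat d$ with $D_xg(x,y)\hat d<0$ for all active $y$. Under EMFCQ, $N(x)$ is the convex cone generated by the active gradients $\nabla_xg(x,y)$, so that the stationary points are the KKT points of *SIP* [12].

**Definition 2.1** A *convex description* of $M$ on an open set $U\subset\mathbb R^n$ consists of finitely many $C^1$ functions $G^i,V^i_j:U\times\mathbb R^{m_i}\to\mathbb R$, $i\in P$, $j\in Q^i$, with the following properties.

- Each $G^i(x,\cdot)$ is concave and each $V^i_j(x,\cdot)$ is convex.
- The sets $W^i(x)=\{w\mid V^i(x,w)\le0\}$ have Slater points and are locally bounded in $x$.
- $M\cap U=\{x\in U\mid G^i(x,w)\le0\text{ for all }w\in W^i(x),\ i\in P\}$.

We allow $m_i=0$, which gives an ordinary inequality. The index sets are *fixed* if no $V^i$ depends on $x$.

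Consider the lower level problem of maximizing $G^i(x,\cdot)$ over $W^i(x)$. Let $\mathcal L^i=G^i-\gamma^TV^i$ be its Lagrangian, $\Phi^i(x)$ its optimal value, $W^i_0(x)$ its solution set and $\Gamma^i(x)$ its set of multipliers. Both sets are nonempty, compact and convex, and the multipliers are the same for all solutions. The mapping $W_0^i$ is upper semicontinuous, $\Phi^i$ is locally Lipschitz, and

$$(\Phi^i)'(x;d)=\max_{w\in W^i_0(x)}\ \min_{\gamma\in\Gamma^i(x)}D_x\mathcal L^i(x,w,\gamma)\,d, \tag{2}$$

see [8,9,13]. For $x\in M\cap U$ put $P_0(x)=\{i\mid\Phi^i(x)=0\}$ and

$$\Lambda(x)=\{\nabla_x\mathcal L^i(x,w,\gamma)\mid i\in P_0(x),\ w\in W_0^i(x),\ \gamma\in\Gamma^i(x)\}.$$

**Definition 2.2** A convex description is *regular* if for each $x\in M\cap U$ there is a $\hat d$ with $\nu^T\hat d<0$ for all $\nu\in\Lambda(x)$. It is *faithful* if it is regular and $\Lambda(x)\subset N(x)$ for all $x\in M\cap U$.

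Regularity is EMFCQ for the new constraints. Both notions are invariant under smooth changes of the coordinates $x$.

With one index variable for each constraint, the system from [23] reads $T(z)=0$, where $z=(x,\mu,w,\gamma)$ and

$$T(z)=\begin{pmatrix}\nabla f(x)+\sum_{i\in P}\mu_i\nabla_x\mathcal L^i(x,w^i,\gamma^i)\\ \psi(\mu_i,-G^i(x,w^i)),\quad i\in P\\ \nabla_w\mathcal L^i(x,w^i,\gamma^i),\quad i\in P\\ \psi(\gamma^i_j,-V^i_j(x,w^i)),\quad i\in P,\ j\in Q^i\end{pmatrix}.$$

Here $\psi(a,b)$ is either $\sqrt{a^2+b^2}-a-b$ or $-\min\{a,b\}$. The map $T$ is *CD-regular* at $z$ if all matrices in Clarke's generalized Jacobian $\partial T(z)$ are nonsingular. For $C^{2,1}$ data $T$ is strongly semismooth, and the semismooth Newton method converges locally q-quadratically to each CD-regular zero [16,17].

The next result explains the role of faithfulness.

**Proposition 2.3** *Let a regular description be given, and let $\bar x\in M\cap U$.*

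*(a) For $\gamma\in\Gamma^i(\bar x)$ the map $\nabla_x\mathcal L^i(\bar x,\cdot,\gamma)$ is affine on $W_0^i(\bar x)$.*

*(b) Fix any $\gamma^i\in\Gamma^i(\bar x)$, $i\in P_0(\bar x)$. Then each element of $N(\bar x)$ has the form $\sum_{i\in P_0(\bar x)}\mu_i\nabla_x\mathcal L^i(\bar x,w^i,\gamma^i)$ with $\mu_i\ge0$ and $w^i\in W^i_0(\bar x)$.*

*(c) The description is faithful if and only if, for every $f$, the $x$-parts of the zeros of $T$ are exactly the stationary points in $U$.*

*(d) If the index sets are fixed, or if the lower level multipliers are unique, then the description is faithful.*

*Proof* (a) For $w,w'\in W_0^i(\bar x)$ and $\lambda\in[0,1]$ the function

$$x\mapsto\mathcal L^i(x,\lambda w+(1-\lambda)w',\gamma)-\lambda\mathcal L^i(x,w,\gamma)-(1-\lambda)\mathcal L^i(x,w',\gamma)$$

is nonnegative and vanishes at $\bar x$. Hence its gradient vanishes at $\bar x$.

(b) By (a) these sums form a convex cone $C$, and by regularity $C$ is closed. If $d$ lies in the polar of $C$, then (2) shows that $d+\varepsilon\hat d$ is a feasible direction for all $\varepsilon>0$. So the polar of $C$ lies in the contingent cone, which gives $N(\bar x)\subset C$.

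(c) By (b), each stationary point extends to a zero of $T$. At a zero, $x$ is feasible and $-\nabla f(x)$ is a nonnegative combination of elements of $\Lambda(x)$. For a faithful description $x$ is therefore stationary. If instead $\nu\in\Lambda(\bar x)\setminus N(\bar x)$, then for $f(x)=-\nu^Tx$ the nonstationary point $\bar x$ extends to a zero.

(d) As $\Phi^i$ is locally Lipschitz, $(\Phi^i)'(\bar x;d)\le0$ holds for active $i$ and contingent $d$. In both cases the minimum in (2) is redundant, so $\Lambda(\bar x)\subset N(\bar x)$. □

**Remark 2.4** With $C^{1,1}$ data there is no obstruction. Let $\varphi=\max_{y\in Y}g(\cdot,y)$, and let $U$ be an open ball. For large $\kappa$ the function $\varphi+\frac\kappa2\|\cdot\|^2$, restricted to the closure of $U$, is strongly convex. Its Fenchel conjugate $F$ is therefore of class $C^{1,1}$. On a large ball of indices $w$, the function $G(x,w)=x^Tw-F(w)-\frac\kappa2\|x\|^2$ has the maximum $\varphi(x)$ for $x\in U$, and $\Lambda(x)$ is the convex hull of the active gradients of $g$. Under EMFCQ this description is faithful.

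## 3 Necessary conditions for faithful descriptions

### 3.1 Linearization of the lower level problem

Fix a convex $C^2$ description, a point $\bar x\in M\cap U$, and an active constraint, whose index we drop. Write $W_0=W_0(\bar x)$, $\Gamma=\Gamma(\bar x)$ and $B(w,\gamma)=\nabla_x\mathcal L(\bar x,w,\gamma)$.

Fix $\bar w\in W_0$ and let $J=\{j\mid V_j(\bar x,\bar w)=0\}$. Derivatives are evaluated at $(\bar x,\bar w)$, and $DV_j[d,\eta]$ stands for $D_xV_jd+D_wV_j\eta$. Let $q_\gamma(d,\eta)$ be the quadratic form of the Hessian of $\mathcal L(\cdot,\cdot,\gamma)$. It is concave in $\eta$ and affine in $\gamma$. Finally, put

$$E(d)=\{\eta\mid DG[d,\eta]=0,\ DV_j[d,\eta]\le0,\ j\in J\}.$$

The following lemma uses standard tools of second order sensitivity analysis, cf. [3,20].

**Lemma 3.1** *Suppose that $B(\bar w,\gamma)^Td=0$ for all $\gamma\in\Gamma$.*

*(a) $E(d)$ is nonempty.*

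*(b) If $d$ is a feasible direction, then*

$$\min_{\gamma\in\Gamma}q_\gamma(d,\eta)\le0\quad\text{for all }\eta\in E(d). \tag{3}$$

*(c) If (3) holds, there are $\gamma\in\Gamma$, $\eta\in E(d)$ and $\delta\in\mathbb R^J$ with $q_\gamma(d,\eta)\le0$ and*

$$\nabla^2_{wx}\mathcal L\,d+\nabla^2_{ww}\mathcal L\,\eta=\sum_{j\in J}\delta_j\nabla_wV_j,\qquad \delta_jDV_j[d,\eta]=0,\qquad \delta_j\ge0\ \text{ if }\gamma_j=0, \tag{4}$$

*where $\mathcal L$ is formed with this $\gamma$.*

*Proof* For any numbers $\kappa_0,\kappa_j$, linear programming duality gives

$$\max_\zeta\{\kappa_0+D_wG\zeta\mid\kappa_j+D_wV_j\zeta\le0,\ j\in J\}=\min_{\gamma\in\Gamma}\Big(\kappa_0-\sum_{j\in J}\gamma_j\kappa_j\Big), \tag{5}$$

and the maximum is attained. The choice $\kappa_0=D_xGd$, $\kappa_j=D_xV_jd$ proves (a).

(b) Suppose that (3) fails at $\eta$. Let $\kappa_0$ and $\kappa_j$ be the second derivatives of $G$ and $V_j$ in the direction $(d,\eta)$. Then the value in (5) is positive. For a Slater point $\hat w$, convexity gives $D_wV_j(\hat w-\bar w)<0$, $j\in J$. Hence some $\zeta$ satisfies all constraints in (5) strictly and has a positive objective value. By Taylor expansion, $V<0<G$ holds at $(\bar x+td,\ \bar w+t\eta+\frac12t^2\zeta)$ for small $t>0$. So $d$ is not a feasible direction.

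(c) As $\Gamma$ is compact, the minimax theorem yields a single $\gamma\in\Gamma$ with $q_\gamma(d,\cdot)\le0$ on $E(d)$. We have $DG[d,\eta]=\sum_j\gamma_jDV_j[d,\eta]$. Thus $E(d)$ is given by $DV_j[d,\eta]\le0$, $j\in J$, with equality where $\gamma_j>0$. By the Frank-Wolfe theorem, the quadratic function $\frac12q_\gamma(d,\cdot)$, being bounded above on this polyhedron, attains its maximum there. The KKT conditions at a maximizer are (4). □

### 3.2 Limits of feasible directions

**Theorem 3.2** *Let $M$ have a faithful $C^{2,1}$ description near $\bar x\in M$. Let $d$ be a limit of feasible directions $d^k$ at $\bar x$ which are orthogonal to $N(\bar x)$. Then $\operatorname{dist}(\bar x+td,M)=o(t^2)$ as $t\downarrow0$.*

*Proof* Take $\hat d$ from Definition 2.2, fix $\varepsilon>0$, and put $x_t=\bar x+td+\varepsilon t^2\hat d$. It suffices to show that $x_t\in M$ for small $t>0$. If this fails, some constraint which is active at $\bar x$ satisfies $\Phi(x_t)>0$ along a sequence $t\downarrow0$. Along a subsequence, corresponding maximizers $w_t$ converge to some $\bar w\in W_0$. We use Sect. 3.1 at this $\bar w$.

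By faithfulness, all $d^k$, and hence $d$, are orthogonal to all $B(\bar w,\gamma)$. So the polyhedra $E(d^k)$ are nonempty, and (3) holds for $d^k$. They differ from $E(d)$ only in their right-hand sides. By Hoffman's error bound, each $\eta\in E(d)$ is a limit of points $\eta^k\in E(d^k)$. Therefore (3) holds for $d$.

Take $\gamma,\eta,\delta$ from Lemma 3.1(c), and set $\delta_j=0$ for $j\notin J$. Put $w'_t=\bar w+t\eta$ and $\gamma_t=\gamma+t\delta$. For small $t$ we have $\gamma_t\ge0$, so that $\mathcal L(x_t,\cdot,\gamma_t)$ is concave and

$$\Phi(x_t)\le\mathcal L(x_t,w_t,\gamma_t)\le\mathcal L(x_t,w'_t,\gamma_t)+D_w\mathcal L(x_t,w'_t,\gamma_t)(w_t-w'_t).$$

By the first equation in (4) and the $C^{2,1}$ assumption, $D_w\mathcal L(x_t,w'_t,\gamma_t)=O(t^2)$. Since $w_t-w_t'\to0$, the last term is $o(t^2)$. Moreover,

$$\mathcal L(x_t,w'_t,\gamma_t)=t^2\Big(\varepsilon B(\bar w,\gamma)^T\hat d+\tfrac12q_\gamma(d,\eta)-\sum_{j\in J}\delta_jDV_j[d,\eta]\Big)+o(t^2).$$

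In the bracket the first term is negative, the second is nonpositive, and the sum vanishes. Thus $\Phi(x_t)<0$ for small $t$ in the subsequence, a contradiction. □

### 3.3 Adjacent normals

The second condition is modelled on the neighborliness properties which obstruct conic lifts in [1,5,19].

**Theorem 3.3** *Let $\nu^1,\nu^2,\dots$ generate extreme rays of $N(\bar x)$ and converge to $\nu^0\ne0$. Suppose that for each $k\ge1$ there is a feasible direction $d^k$ at $\bar x$ such that $(\nu^l)^Td^k=0$ holds exactly for $l\in\{0,k\}$. Then $M$ has no faithful $C^2$ description near $\bar x$.*

*Proof* Suppose there is one. Apply Proposition 2.3(b) with each $\gamma^i$ in the relative interior of $\Gamma^i(\bar x)$. By extremality, for each $k$ there are an active $i$ and $w^k\in W_0^i(\bar x)$ such that $\nabla_x\mathcal L^i(\bar x,w^k,\gamma^i)$ is a positive multiple of $\nu^k$. After passing to a subsequence, $i$ is constant and $w^k\to\bar w\in W_0$.

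The affine map $B(w^k,\cdot)$ sends $\Gamma$ into $N(\bar x)\setminus\{0\}$, and it sends a relative interior point to an extreme ray. Hence $B(w^k,\gamma)$ is a positive multiple of $\nu^k$ for *every* $\gamma\in\Gamma$. In the limit, every $B(\bar w,\gamma)$ is a multiple of $\nu^0$. So Lemma 3.1 applies to $d^k$ at $\bar w$ and yields $\gamma^{(k)},\eta^k,\delta^k$ satisfying (4).

Let $w\in W_0$. Since $\nabla_w\mathcal L(\bar x,\cdot,\gamma^{(k)})$ vanishes on the convex set $W_0$, we have $\nabla^2_{ww}\mathcal L\,(w-\bar w)=0$. Proposition 2.3(a) and (4) now give

$$B(w,\gamma^{(k)})^Td^k=(w-\bar w)^T\nabla^2_{wx}\mathcal L\,d^k=\sum_{j\in J}\delta^k_j\,D_wV_j(w-\bar w).$$

If $\gamma^{(k)}_j>0$, then $V_j(\bar x,\cdot)$ vanishes on $W_0$, and the $j$th term is zero. Otherwise $\delta^k_j\ge0$, and the term is nonpositive by convexity. Taking $w=w^l$, we obtain

$$(\nu^l)^Td^k=0\iff D_wV_j(w^l-\bar w)=0\ \text{ for all } j \text{ with }\delta_j^k\ne0.$$

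The left-hand side holds only for $l=k$. Hence the vectors $\delta^k$ have pairwise different supports, which is impossible since $J$ is finite. □

## 4 The dimension threshold

We fix $Y$ and endow the space of smooth functions $g$ with the Whitney $C^\infty$ topology. A property is *generic* if it holds on a countable intersection of open and dense sets. Such an intersection is dense.

### 4.1 Two singularities which cannot be convexified

**Lemma 4.1** *Let either $l=2$ and $S=[0,\rho]$, or $l=3$ and $S=[-\rho,\rho]$. Suppose that, in smooth local coordinates centered at $\bar x$, we have $M=\{x\mid h(x,s)\ge0\text{ for all }s\in S\}$ with $h$ smooth and*

$$h(x_1,x_2,x_3,0,\dots,0,s)=x_1+x_2s^{l-1}+x_3s^l+s^{2l}R(x,s),\qquad 0<R_0\le R\le R_1.$$

*Then $M$ has no faithful $C^{2,1}$ description near $\bar x$.*

*Proof* The only active index at $x=0$ is $s=0$, and EMFCQ holds. So $N(0)$ is a ray orthogonal to the unit vectors $e_2$ and $e_3$. For $d^k=e_2/k-e_3$ we have

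$$h(td^k,s)\ge ts^{l-1}(1/k-s)+R_0s^{2l}.$$

As $s^{l-1}\ge0$ on $S$, this is nonnegative for $s\le1/k$. For $s>1/k$ it is at least $s^l(R_0s^l-t)$, which is nonnegative if $t\le R_0k^{-l}$. Thus each $d^k$ is a feasible direction.

For the limit $d=-e_3$, the choice $s^l=t/(2R_1)$ gives $h(td,s)\le-t^2/(4R_1)$. Since $h$ is Lipschitz in $x$, the distance from $td$ to $M$ is not $o(t^2)$. The assertion follows from Theorem 3.2. □

### 4.2 Five singularities which can be convexified

Consider conditions "$h(x,s)\ge0$ for all $s\in S$", where $h$ is smooth, $h(\bar x,0)=0$, and $h(\bar x,\cdot)>0$ on $S\setminus\{0\}$. We distinguish five types.

| Type | $S$ | Derivatives at $(\bar x,0)$ | Associated functions |
|---|---|---|---|
| I | $\{0\}$ | no condition | $h$ |
| II | $[0,\rho]$ | $h_s=0<h_{ss}$ | $h,h_s$ |
| III | $[0,\rho]$ | $h_s=h_{ss}=0<h_{sss}$ | $h,h_s,h_{ss}$ |
| IV | $[-\rho,\rho]$ | $h_s=h_{ss}=h_{sss}=0<h_{ssss}$ | $h,h_s,h_{ss}$ |
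| V | $[0,\rho]^2$ | $\nabla_sh=0$, and $\nabla_s^2h$ is nonsingular with positive diagonal | $h,h_{s_1},h_{s_2}$ |

We call $\bar x\in M$ *simple* if there are finitely many such conditions with two properties. First, for every small $\rho$ they describe $M$ near $\bar x$. Second, the $x$-gradients at $(\bar x,0)$ of all their associated functions are linearly independent.

A set $Z\subset M$ is *thin* if $\{(x,\nu)\mid x\in Z,\ \nu\in N(x)\}$ has $n$-dimensional Hausdorff measure zero. For CD-regularity we will need the following property of a description at $x\in M$.

**(F)** For any $w^i\in W_0^i(x)$, $i\in P_0(x)$, the $x$-gradients at $(x,w^i)$ of the functions $G^i$ and of the components of $\nabla_wG^i$, $i\in P_0(x)$, together are linearly independent.

**Lemma 4.2** *Near a simple point $\bar x$, the set $M$ has a faithful $C^{2,1}$ description with fixed index sets which satisfy LICQ and have dimension at most two. If $n\le3$, then (F) holds outside a thin set.*

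*Proof* We replace each condition separately, and write $t_+=\max\{t,0\}$. For Types III and IV we use Malgrange's preparation theorem [10]. It states that if $h(\bar x,\cdot)$ has a zero of order $r$ at $0$, then locally $h$ is a nonvanishing smooth factor times a monic polynomial of degree $r$ in $s$, whose other coefficients are smooth in $x$ and vanish at $\bar x$. In our cases the factor is positive.

*Case 1: Types I and II, and Type V with a positive definite Hessian.* We take $G=-h$ and $W=S$, after extending $h$ to a globally convex function of $s$. To do so, let $q$ be the second order Taylor polynomial of $h(\bar x,\cdot)$, and let $\chi$ be a cutoff function equal to one near $0$. Then $q+\chi(s/\varepsilon)(h-q)$ is convex in $s$ if $\varepsilon$ is small and $x$ is close enough to $\bar x$. For small $\rho$ it equals $h$ on $S$.

*Case 2: Type V with an indefinite Hessian.* For $x$ near $\bar x$, the minimizers of $h(x,\cdot)$ on $S$ are close to $0$ and cannot be interior. So they lie on the two axes. The parametric Morse lemma gives $h(x,te_j)=\beta_j(x)+\zeta_j(x,t)^2$ with $\partial_t\zeta_j>0$ and $\zeta_j(\bar x,0)=0$. Put $a_j=\zeta_j(\cdot,0)$ and $c=h(\cdot,0)$. Then

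$$\min_{s\in S}h(x,s)=c-\min\{a_1,a_2,0\}^2=\min_{w\in[0,1]^2}\big((w_1+w_2)^2+2a_1w_1+2a_2w_2+c\big).$$

We take the last bracket as $-G$. Note that $\nabla a_j(\bar x)$ is a positive multiple of $\nabla_xh_{s_j}(\bar x,0)$.

*Case 3: Type IV.* After preparation and an $x$-dependent shift of $s$, the condition becomes $s^4+as^2+bs+c\ge0$ on $[-1,1]$. We rewrite it as in (1). At $\bar x$, the vectors $\nabla c,\nabla b,\nabla a$ arise from the $x$-gradients of $h,h_s,h_{ss}$ by an invertible triangular transformation.

*Case 4: Type III.* The condition becomes $\pi(s)=s^3+as^2+bs+c\ge0$ on $[0,\rho]$, with the same relation between the gradients. We replace it by the two conditions

$$c+a_+^3\ge0,\qquad \tilde\pi(s)=\pi(s)+(-s-a/3)_+^3\ge0\quad\text{for all }s\in[0,\rho]. \tag{6}$$

These functions are of class $C^{2,1}$, and $\tilde\pi''(s)=6(s+a/3)_+\ge0$. Clearly $\pi\ge0$ implies (6). Conversely, assume (6). If $a\ge0$, then $\pi=\tilde\pi$ on $[0,\rho]$. If $a<0$, then $\pi=\tilde\pi$ on $[-a/3,\rho]$, while on $[0,-a/3]$ the function $\pi$ is concave and nonnegative at both ends.

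*Faithfulness.* At $\bar x$ each new lower level problem has the unique solution $0$. There $\nabla_xG$ is a positive multiple of $-\nabla_xh(\bar x,0)$ for the corresponding $h$. By linear independence a vector $\hat d$ exists at $\bar x$, and by upper semicontinuity it also works nearby. Now Proposition 2.3(d) applies.

*Property (F).* If Type III does not occur, (F) holds at $\bar x$ by construction, and nearby by continuity. If it occurs and $n\le3$, then it is the only condition, and $(a,b,c)$ are local coordinates.

The $x$-gradients of $\pi$ and $\pi'$ are $(s^2,s,1)$ and $(2s,1,0)$. For $a>0$ the first constraint in (6) is inactive on $M$, so (F) holds. For $a<0$ its gradient is $(0,0,1)$. An active index of the second constraint then satisfies $s\ge-a/3>0$, so the three vectors are independent and (F) holds again.

For $a=0$ the function $\pi$ is strictly convex on $[0,\rho]$, and $N(x)$ is at most a ray. It is nontrivial only on the curves $c=0$ and $(b,c)=(-3s^2,2s^3)$. Hence the pairs $(x,\nu)$ with $a=0$ lie in three smooth images of $\mathbb R^2$, and $M\cap\{a=0\}$ is thin. □

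### 4.3 The main result

**Theorem 4.3** *(a) Let $n\le3$. For generic $g$, EMFCQ holds throughout $M$, and on every bounded open set $U$ the set $M$ has a faithful $C^{2,1}$ description with fixed index sets of dimension at most two. It can be chosen so that, for each $f\in C^{2,1}$ and almost every $\alpha\in\mathbb R^n$, the map $T$ for the objective $f(x)+\alpha^Tx$ is CD-regular at all its zeros.*

*(b) Let $n\ge4$. There is a nonempty open set of functions $g$ for which EMFCQ holds throughout $M$, but $M$ contains a point near which it has no faithful $C^{2,1}$ description.*

*Proof of (a).* Take $g$ as in Lemma A.1.

*Step 1: Gluing.* Each point of $\mathbb R^n$ has a neighborhood with a description as in Lemma 4.2. For points outside $M$ we use the constraint $1\le0$. The graph of $N$ has $\sigma$-finite $n$-dimensional measure. Hence all but countably many spheres with a given center meet $M$ in a thin set.

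We may therefore cover the closure of $U$ by finitely many open balls $O_k$ such that $M\cap\partial O_k$ is thin and $\overline{O_k}$ lies in the domain $U_k$ of a local description. The compact sets $C_k=\overline{O_k}\setminus\bigcup_{l<k}O_l$ cover $U$, and they overlap only on the spheres.

For each constraint $G$ of the $k$th local description, with optimal value $\Phi$, choose a smooth $\chi:\mathbb R^n\to[0,1]$ with compact support in $U_k$ and

$$\chi^{-1}(1)=\{x\in C_k\mid\Phi(x)\ge0\}.$$

Keep the index set, and replace $G$ by the globally defined function

$$\tilde G(x,w)=\chi(x)G(x,w)-(1-\chi(x))(1+\|w\|^2),$$

which is concave in $w$. Each $x\in M$ satisfies all the new constraints. Each $x\in U\setminus M$ lies in some $C_k$ and has $\Phi(x)>0$ for a constraint of the $k$th description. Then $\chi(x)=1$, so $x$ violates the new constraint as well. We have obtained a convex description on $U$.

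At $x\in M$ a new constraint is active exactly if $\chi(x)=1$. In this case $\nabla\chi(x)=0$, so that $\tilde G$, $\nabla_w\tilde G$ and their $x$-gradients agree with those of $G$. Hence $\Lambda(x)\subset N(x)\setminus\{0\}$, and the EMFCQ vector of *SIP* shows that the description is faithful. Moreover, (F) holds outside a thin set $Z$, formed by the spheres and the local exceptional sets. Inactive constraints have $\chi(x)<1$, so their Hessians in $w$ are negative definite. From now on we omit the tilde.

*Step 2: Active constraints.* At a zero of $T$ we have $\alpha=-\nabla f(x)-\nu$ with $\nu\in N(x)$. As $Z$ is thin, for almost all $\alpha$ no zero has $x\in Z$.

For a zero with $x\notin Z$, record the set $I=P_0(x)$, and record which of the quantities $\mu_i,\gamma^i_j,V^i_j$, $i\in I$, vanish. There are finitely many such patterns. For each of them consider the $C^1$ system

$$\nabla f+\alpha+\sum_{i\in I}\mu_i\nabla_xG^i=0;\qquad G^i=0,\ \ \nabla_w\mathcal L^i=0\ \ (i\in I);\qquad\text{recorded quantities}=0, \tag{7}$$

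in the unknowns $\alpha$ and $z_I=(x,(\mu_i,w^i,\gamma^i)_{i\in I})$.

At our zero the Jacobian of (7) has full row rank. Indeed, $\alpha$ occurs only in the first group of equations. The second group has independent $x$-gradients by (F). The third group does not involve $x$, and it has independent gradients by LICQ.

The solutions of (7) with full row rank form a $C^1$ manifold of dimension $n-\sigma$, where $\sigma$ counts the violations of strict complementarity in the pattern. Apply Sard's theorem to the projection of this manifold onto $\alpha$. For almost all $\alpha$ it shows that every such solution has $\sigma=0$ and a nonsingular Jacobian with respect to $z_I$. Up to the order and signs of its rows, this is the $z_I$-Jacobian of the corresponding components of $T$, which are $C^1$ near the zero.

*Step 3: Inactive constraints.* For such an $\alpha$, take a kernel vector of a matrix in $\partial T(z)$. For $i\notin I$ we have $\mu_i=0>G^i$, so the row of $\psi(\mu_i,-G^i)$ forces the $\mu_i$-component to vanish. Since $\mu_i=0$, the columns of $(w^i,\gamma^i)$ vanish outside the $i$th lower level block. By Step 2, the $z_I$-component is therefore zero.

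The remaining argument is standard, cf. [16]. For $i\notin I$, the $(w^i,\gamma^i)$-component $(\eta,\delta)$ satisfies

$$\nabla^2_{ww}\mathcal L^i\eta=\sum_j\delta_j\nabla V^i_j,\qquad\lambda_jDV_j^i\eta+\theta_j\delta_j=0.$$

Here $\lambda_j\ge0\ge\theta_j$ are not both zero, and $\lambda_j=0$ if $V_j^i<0$. Thus $\delta_jDV^i_j\eta\ge0$ for all $j$, and so $\eta^T\nabla^2_{ww}\mathcal L^i\eta\ge0$. Negative definiteness gives $\eta=0$, and LICQ gives $\delta=0$. Hence $T$ is CD-regular at $z$.

*Proof of (b).* By compactness and LICQ, there is a point $y^0\in Y$ at which exactly one $v_j$ is active. Take local coordinates $(s,u)\in\mathbb R\times\mathbb R^{m-1}$, centered at $y^0$, in which $Y=\{s\ge0\}$. Put

$$-g^0(x,y)=x_1+x_2a_1(y)+x_3a_2(y)+x_4a_3(y)+\beta(y),$$

with smooth functions satisfying $a_k=s^k$ and $\beta=s^4+\|u\|^2$ near $y^0$, and $\beta>0$ on $Y\setminus\{y^0\}$.

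Let $g$ be sufficiently close to $g^0$. Then $\partial g/\partial x_1<0$, which gives EMFCQ. For $x$ in a fixed small ball around $0$, the function $g(x,\cdot)$ is negative on $Y$ outside a fixed coordinate box around $y^0$. In this box $-g$ is strongly convex in $u$. Minimizing over $u$ yields a smooth function $h(x,s)$, $s\in[0,\rho]$, which is $C^5$-close to $x_1+x_2s+x_3s^2+x_4s^3+s^4$. By Taylor's formula,

$$h(x,s)=\xi_1(x)+\xi_2(x)s+\xi_3(x)s^2+\xi_4(x)s^3+s^4R(x,s),\qquad\tfrac12\le R\le2.$$

The map $x\mapsto(\xi_1,\dots,\xi_4,x_5,\dots,x_n)$ is $C^1$-close to the identity. So it has a zero $\bar x$ and defines local coordinates there. Now Lemma 4.1 applies with $l=2$. □

For an interval we can say exactly where convexification fails. The *multiplicity* of an active index is its order as a zero of $g(\bar x,\cdot)$.

**Theorem 4.4** *Let $Y=[0,1]$, let $n$ be arbitrary, and let $g$ be generic. Then $M$ has a faithful $C^{2,1}$ description near $\bar x\in M$ if and only if all active indices in $(0,1)$ have multiplicity at most four, and all active endpoints have multiplicity at most three.*

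*Proof* Take $g$ as in Lemma A.2. Endpoints of multiplicity one, two and three give Types I, II and III. Interior multiplicities are even. Multiplicity two gives Type I after minimization over $y$, and multiplicity four gives Type IV. So under the stated bounds $\bar x$ is simple, and Lemma 4.2 applies.

For the converse, apply the preparation theorem at each active index. At interior indices, remove the second highest coefficient by a shift. Near $\bar x$, feasibility then means that finitely many monic polynomials are nonnegative on $[0,\rho]$ or $[-\rho,\rho]$. The gradients of their free coefficients arise from those in Lemma A.2 by invertible triangular transformations. Hence these coefficients are part of a coordinate system.

Suppose that one multiplicity $r$ exceeds its bound. Choose a point $x'$, arbitrarily close to $\bar x$, where the corresponding polynomial equals

$$s^4(s+\varepsilon)^{r-4}\ \text{ (endpoint)}\qquad\text{or}\qquad s^6(s^2+\varepsilon)^{(r-6)/2}\ \text{ (interior index)},$$

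and where each other polynomial has the form $s^{r'}+\varepsilon$, with $\varepsilon>0$. Lemma 4.1 applies at $x'$ with $l=2$ or $l=3$, respectively. The coordinates $x_1,x_2,x_3$ are the increments of the coefficients of $1,s^{l-1},s^l$. □

**Remark 4.5** By Proposition 2.3(d), the negative statements exclude *all* regular $C^{2,1}$ descriptions which have fixed index sets or satisfy LICQ in the lower level.

## 5 Examples

**Example 5.1** *Three classical cones.* Consider the positive semidefinite $r\times r$ matrices, the copositive $r\times r$ matrices, and the polynomials of degree at most $r$ which are nonnegative on $[0,1]$. Each of these cones has a faithful $C^2$ description near $0$ if and only if $r\le2$.

The case $r=1$ is polyhedral. For $r=2$ a constraint which is affine in $w$ suffices. Its index set is a disc for the first cone, and $\{w\mid w_1^2\le w_2\le w_1\}$ for the other two.

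For $r\ge3$ we apply Theorem 3.3 with $s_0=0$ and $s_k=1/k$. For the matrix cones put

$$u^k=(1,s_k,s_k^2,0,\dots,0)^T,\qquad a^k=(0,-s_k,1,0,\dots,0)^T.$$

The matrices $\nu^k=-u^k(u^k)^T$ generate extreme rays of $N(0)$, and $d^k=a^k(a^k)^T$ satisfies $\langle\nu^l,d^k\rangle=-s_l^2(s_l-s_k)^2$. For the polynomials, let $-\nu^k$ be evaluation at $s_k$. Its ray is exposed by $(s-s_k)^2$, and we take $d^k=s(s-s_k)^2$.

The obstruction carries over to a smooth constraint $A(x)\succeq0$ at a feasible point $\bar x$ with $\dim\ker A(\bar x)=r\ge3$, provided that the compression of $DA(\bar x)$ to this kernel is surjective. The Schur complement is then a submersion, so the feasible set is locally diffeomorphic to the product of the semidefinite cone and a linear space.

**Example 5.2** *Design centering.* Let $M$ consist of the pairs $(A,c)$, with $A$ symmetric, for which the ellipse $\{Ay+c\mid\|y\|\le1\}\subset\mathbb R^2$ lies in the unit disc. On the unit circle, $1-\|Ay+c\|^2$ is a trigonometric polynomial of degree two. Its five coefficients are local coordinates at $(I,0)$. Let $-\nu^k$ be evaluation at the angle $s_k$, and put $d^k=(1-\cos s)(1-\cos(s-s_k))$. By Theorem 3.3 there is no faithful $C^2$ description near $(I,0)$, which represents the largest inscribed ellipse.

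The next result shows that faithfulness cannot be weakened to regularity in Theorem 3.3. It adapts Gaddum's game-theoretic test for copositivity [7]. Using acute cones is what yields regularity.

**Proposition 5.3** *Let $K\subset\mathbb R^r$ be a polyhedral cone. The set of symmetric matrices $M=\{X\mid y^TXy\ge0\text{ for all }y\in K\}$ has a regular description with polynomial data whose lower level problems are linear programs.*

*Proof* Write $K$ as a finite union of cones, each generated by finitely many unit vectors with pairwise positive inner products. Let $\{u^1,\dots,u^k\}$ be any nonempty subset of one of these generating sets, and put $y(\lambda)=\sum_j\lambda_ju^j$. We impose the constraint $\tau\le0$ for all $(\lambda,\tau)$ with

$$\lambda\ge0,\quad\textstyle\sum_j\lambda_j=1,\qquad\tau\ge-1-\|X\|_F^2,\qquad\tau+(u^j)^TXy(\lambda)\le0,\quad j=1,\dots,k.$$

After one $\lambda_j$ is eliminated, these index sets have Slater points and are locally bounded.

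If $X\in M$, then summing the last inequalities with the weights $\lambda_j$ gives $\tau\le0$. If $X\notin M$, let $y$ minimize $y^TXy$ over the unit vectors in $K$, with value $\kappa<0$. For one of our subsets, $y$ is a combination of the $u^j$ with strictly positive coefficients. Then $y\pm tu^j\in K$ for small $t$, and optimality gives $(u^j)^TXy=\kappa\,(u^j)^Ty<0$ for all $j$. So the corresponding index set contains a point with $\tau>0$.

At an active constraint we have $\tau=0$, and the multipliers $\gamma_j$ of the last $k$ inequalities sum to one. The derivative of $\mathcal L$ in the direction of the identity matrix is $-\sum_j\gamma_j(u^j)^Ty(\lambda)<0$. This proves regularity. □

For $K=\mathbb R^r$ and $K=\mathbb R^r_+$ with $r\ge3$, Example 5.1 and Proposition 2.3(d) exclude regular $C^2$ descriptions with fixed index sets. Among regular convex $C^2$ descriptions, generalized semi-infinite constraints thus describe strictly more convex cones than standard ones. For these two cones, the price is that $T$ has spurious zeros for some objectives.

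## 6 Final remarks

Theorem 4.3(a) is an existence result. Its construction uses the active indices of the original problem, so it does not replace algorithms like those in [6,22]. All our results keep the decision variables fixed, and we have not considered additional upper level variables.

Two questions remain open. We do not know whether Theorem 4.3(b) also holds for $C^2$ descriptions, as Example 5.1 does. By Remark 2.4 it fails for $C^{1,1}$ descriptions. We also do not know whether generic problems with $n\ge4$ have regular descriptions of class $C^{2,1}$ which, like those in Proposition 5.3, need not be faithful.

## Appendix A

The classification below is of a classical kind, cf. [4,11,15]. We prove the version that we need.

Put $h=-g$. By LICQ there are countably many charts $(s,u)$ in which $Y=\{s\ge0\}$, such that each point of $Y$ has $s=0$ in one of them. We use the following consequence of the multijet transversality theorem [10]. Consider countably many systems of equations in the jets of $h$ at $(x,y^1),\dots,(x,y^k)$, with distinct $y^i$, where each system has independent differentials in the jet variables. Then, for generic $g$, each system has independent differentials in $(x,y^1,\dots,y^k)$ at all its solutions.

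### A.1 At most three decision variables

**Lemma A.1** *For $n\le3$ and generic $g$, every point of $M$ is simple and satisfies EMFCQ. The graph of $N$ has $\sigma$-finite $n$-dimensional Hausdorff measure.*

*Proof* An active index at $\bar x\in M$ minimizes $h(\bar x,\cdot)$ over $Y$. So it solves the $m+1$ equations

$$s=0,\qquad h=0,\qquad\nabla_uh=0, \tag{8}$$

and it satisfies $\nabla_sh\ge0$ and $\nabla^2_uh\succeq0$. As there are at most $m+3$ variables, generically at most two further independent equations can hold. Let $\sigma$ be the number of vanishing derivatives $h_{s_j}$, and let $\kappa$ be the corank of $\nabla_u^2h$. These account for $\sigma+\kappa(\kappa+1)/2$ equations. Hence $\sigma\le2$ and $\kappa\le1$.

Let $u'$ be the variables of a positive definite principal submatrix of $\nabla^2_uh$ of maximal order. In a small box, and for $x$ near $\bar x$, minimize $h$ over $u'$ and over the $s_j$ with $h_{s_j}>0$. These $s_j$ become zero, and $u'$ is determined smoothly by $\nabla_{u'}h=0$. What remains is a smooth function $\hat h$ of $x$ and $\sigma+\kappa$ index variables.

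Each derivative of $\hat h$ in the index variables equals the corresponding derivative of $h$ plus a function of other jet coordinates of no higher order. In each of the following cases, every equation thus involves a jet coordinate which does not occur in the preceding ones, and the equations are independent.

- If $\kappa=1$, the second derivative of $\hat h$ in the remaining $u$-variable vanishes. By minimality, so does the third. No further equation can hold, so $\sigma=0$ and the fourth derivative is positive. This is Type IV.
- If $\kappa=\sigma=0$, we have Type I.
- If $\kappa=0$ and $\sigma=1$, the second and third derivatives cannot both vanish. By minimality we have Type II or III.
- If $\kappa=0$ and $\sigma=2$, neither a diagonal entry nor the determinant of the Hessian can vanish. By minimality we have Type V.

Now combine the defining equations of any finite number of active indices, and eliminate the variables $s$ and $u'$. The remaining equations have independent differentials. They state that the associated functions vanish, together with the third derivative for Type IV. For that type, the three associated functions have zero derivative in the remaining index variable. Hence the $x$-gradients of all associated functions are independent. In particular, there are at most $n$ active indices, EMFCQ holds, and $\bar x$ is simple.

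Finally, the solutions of (8) for $k$ distinct indices form a manifold of dimension $n-k$. Adjoining $k$ multipliers shows that the graph of $N$ is covered by countably many smooth images of $n$-dimensional manifolds. □

### A.2 An interval as index set

**Lemma A.2** *Let $Y=[0,1]$ and let $g$ be generic. At each $\bar x\in M$ there are finitely many active indices $y^i$, and their multiplicities $r_i$ are finite. The vectors $\nabla_x\partial_y^lg(\bar x,y^i)$ are linearly independent, where $0\le l\le r_i-2$ for interior indices and $0\le l\le r_i-1$ for endpoints.*

*Proof* Take finitely many active indices, and integers $r_i$ not exceeding their multiplicities. Generically the equations $\partial^l_yg(x,y^i)=0$, $l<r_i$, have independent differentials, where endpoints are kept fixed. At an interior index the equations with $l\le r_i-2$ have zero $y^i$-derivative. So the stated $x$-gradients are independent. There can be at most $n$ of them, which gives the finiteness assertions. □
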